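# A Second-Moment Proof of Exact Two-Dimensional Harmonic Retrieval by Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the exact-recovery theorem of Zhang, Wang, Tian, Leus and Zhang for two-dimensional (2D) harmonic retrieval. The signal is a $(2N-1)\times(2N-1)$ matrix of $K$ harmonics separated by $3/N$ in each coordinate, and the measurements are i.i.d., isotropic and $\zeta$-incoherent. We show that atomic norm minimization recovers any fixed such signal, with probability at least $1-\delta$, from $C\zeta K\log N\log(2/\delta)$ measurements. This implies the original bound and needs no assumption on the signs. The probabilistic part uses only a variance computation, an elementary maximal inequality and Markov's inequality. Like the original argument, the proof concerns the atomic norm program. A two-source example shows that the theorem is false for the decoupled semidefinite relaxation of that program. We also give a short proof of the companion error bound for Gaussian snapshots observed on a complete sparse ruler with more sensors than sources.**

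***Index Terms*—Super-resolution, 2D harmonic retrieval, atomic norm, dual polynomial, golfing scheme.**

## I. Introduction

Two-dimensional (2D) harmonic retrieval arises in radar, array processing and channel estimation, where a few frequency pairs must be found from limited data. Atomic norm minimization (ANM) solves this problem without a frequency grid. For separated frequencies, it is exact both under full observation [2] and under random compression [3]–[6].

For multiple measurement vectors, Zhang *et al.* [1] reduce the covariance of uncorrelated sources to a small matrix of 2D harmonics. Their main result [1, Theorem 1] states that this matrix is recovered from $C\zeta K\log^2((2N-1)/\delta)$ isotropic and incoherent measurements. Its proof is a sketch that refers to the long argument of [5]. The closest alternative is the off-the-grid golfing construction of Poon, Keriven and Peyré [6]. Both routes require tail bounds for a random function and its derivatives, together with control of a random interpolation matrix.

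This paper seeks a complete proof with fewer parts. We keep kernel interpolation [2] and the golfing recursion [6]–[8], and simplify their analysis as follows.

- We use the separation in both coordinates to build the deterministic dual polynomial from the ordinary Fejér kernel. One inverse-square sum controls all interactions between sources.
- We analyze golfing in expectation, using one second-moment bound. No vector or matrix concentration inequality is needed, no block of measurements is discarded, and no derivative needs its own probabilistic estimate.
- We treat the recursion as a linear operator and invert it. This gives exact interpolation and uniqueness at once, without a separate study of an empirical Gram matrix.

The proof also saves a logarithmic factor at fixed $\delta$. In addition, we shorten the proof of the noisy bound [1, Theorem 2].

Section II gives the model and reviews earlier proofs. Section III states the results. Section IV compares the proofs and explains why the atomic norm cannot be replaced by its semidefinite relaxation. Section V concludes. The whole proof of the main theorem consists of Section III-A and Appendices A and B.

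*Notations:* $j=\sqrt{-1}$, $(\cdot)^H$ is the conjugate transpose, and $\log$ is the natural logarithm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For functions on a torus, $\langle p,g\rangle=\int p\bar g$ and the $L^1$, $L^2$ norms use the uniform probability measure. Frequency distances are wrap-around distances, as in [5]. The letters $C,C_0,C_1$ denote absolute constants, and $\lesssim$ hides such a constant.

## II. Signal Model and Prior Art

### A. Signal Model

For $f\in(\mathbb R/\mathbb Z)^2$, let $A(f)$ be the matrix with entries $e^{j2\pi k\cdot f}$, $k\in\{-(N-1),\dots,N-1\}^2$, and let $a(f)=\mathrm{vec}\,A(f)$. The unknown is

$$Z=\sum_{i=1}^K r_iA(f^i),\qquad r_i\in\mathbb C\setminus\{0\}.\tag{1}$$

The atomic norm $\|X\|_{\mathcal A}$ is the least value of $\sum_l|c_l|$ over finite decompositions $X=\sum_lc_lA(\tilde f^l)$ with $c_l\in\mathbb C$. It is attained, by Carathéodory's theorem and compactness. Given a matrix $\Gamma$ with rows $\gamma_1^H,\dots,\gamma_{N'}^H$, the recovery program [1, (56)] is

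$$\min_X\|X\|_{\mathcal A}\quad\text{s.t.}\quad\Gamma\,\mathrm{vec}(X)=\Gamma\,\mathrm{vec}(Z).\tag{2}$$

As in [1], the rows are i.i.d. and satisfy, for some $\zeta\ge1$,

$$\mathbb E\,\gamma_n\gamma_n^H=\frac{I}{N'},\qquad \sup_f|\gamma_n^Ha(f)|^2\le\frac{(2N-1)^2\zeta}{N'},\tag{3}$$

and the frequencies satisfy

$$|f^i_1-f^l_1|\ge\frac3N,\qquad|f^i_2-f^l_2|\ge\frac3N\qquad(i\ne l).\tag{4}$$

Theorem 1 of [1] further assumes $2N-1\ge1024$ and a symmetry condition on the phases of the $r_i$. It asserts recovery with probability at least $1-\delta$ when

$$N'\ge C\zeta K\log^2((2N-1)/\delta).\tag{5}$$

The method in that theorem, RR-D-ANM-R, is introduced in [1] as a semidefinite program (SDP) and is identified with (2) in the proof. The two programs differ, and Section IV-B shows that the assertion is false for the SDP. We therefore prove it for (2), the program analyzed in [1, Appendix B].

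### B. Prior Art

*1) Deterministic Interpolation:* Candès and Fernandez-Granda [2] certify optimality by interpolating the signs, with zero gradient, using a squared Fejér kernel and its derivatives. Their 2D result assumes less separation than (4), and rests on detailed numerical estimates of the kernel.

*2) Random Kernels:* The proofs in [3]–[5], and the sketch in [1], interpolate with a randomly perturbed kernel. They show that the random interpolation matrix is invertible and then bound the perturbation of the dual polynomial and its derivatives. The last step uses independent, centered signs, so it does not cover the positive coefficients of a covariance matrix.

*3) Golfing:* Gross [7] builds a certificate by repeatedly correcting a residual with fresh measurements. Candès and Plan [8] apply this to isotropic, incoherent rows, with larger blocks at the start. Poon *et al.* [6] extend it to general off-the-grid problems and thereby remove the random signs. For each block they control the residual, the values far from the sources, and the Hessian near them. Failed blocks are discarded, and the approximate certificate is corrected by inverting an empirical Gram matrix. A related correction for low-rank recovery appears in [9].

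Our recursion is that of [6]–[8], and the use of a larger first block comes from [8]. The simplification lies in how the recursion is analyzed and made exact.

## III. Recovery Guarantees via Second Moments

This section rewrites the measurements as trigonometric polynomials and then states the results.

### A. Polynomial-Domain Transformation

Put $t=2\pi Nf\in(\mathbb R/2\pi N\mathbb Z)^2$. By (4), the nodes $t^i=2\pi Nf^i$ are $6\pi$-separated in each coordinate. Let $\mathcal V$ be the span of the functions $e^{jk\cdot t/N}$ with $|k_1|,|k_2|<N$. Bernstein's classical inequality for trigonometric polynomials and Parseval's identity give

$$\|\partial_ap\|_\infty\le\|p\|_\infty,\qquad\|\partial_ap\|_2\le\|p\|_2\qquad(p\in\mathcal V,\ a=1,2).\tag{6}$$

Each row defines a polynomial $g_n(t)=\sqrt{N'}\,\gamma_n^Ha(f)$ in $\mathcal V$. Let $\mathcal W$ be their span. For fixed $p\in\mathcal V$, condition (3) yields

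$$\mathbb E\,\langle p,g_n\rangle g_n=p,\qquad\mathbb E|\langle p,g_n\rangle|^2=\|p\|_2^2,\qquad\|g_n\|_\infty\le2N\sqrt\zeta.\tag{7}$$

Define the interpolation data and the truncated distance to the nodes by

$$Dp=\big(p(t^i),\partial_1p(t^i),\partial_2p(t^i)\big)_{i=1}^K\in\mathbb C^{3K},\qquad d(t)=\min\Big\{\pi,\min_i\|t-t^i\|_\infty\Big\}.$$

By (6), $\|Dp\|_\infty\le\|p\|_\infty$. Moreover, for $e\in\mathcal V$,

$$De=0\quad\Longrightarrow\quad|e(t)|\le2d(t)^2\|e\|_\infty.\tag{8}$$

This is trivial when $d(t)=\pi$. Otherwise it follows from (6) and Taylor's formula at the nearest node. Because of (8), the random error will only have to be bounded in the supremum norm.

### B. Noise-Free Case

**Theorem 1:** Let $N\ge5$ and $0<\delta<1$. Let the rows of $\Gamma$ be i.i.d. and satisfy (3). Let $Z$ in (1) satisfy (4) and be fixed, or random and independent of $\Gamma$. If

$$N'\ge C\zeta K\log N\,\log(2/\delta),\tag{9}$$

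then $Z$ is the unique solution of (2) with probability at least $1-\delta$.

*Proof:* See Appendix B. □

Each logarithm in (9) is at most $\log((2N-1)/\delta)$, so (5) implies (9). Hence Theorem 1 contains [1, Theorem 1] for the program (2), whatever the distribution of the signs.

*Remark 1:* Suppose all $r_i>0$. Restricting decompositions to nonnegative coefficients can only increase the objective of (2). It leaves the value at $Z$ unchanged, since both values equal the central entry $Z_0=\sum_ir_i$. Thus Theorem 1 also holds for the noise-free version of the nonnegative atomic norm program [1, (29)]. ■

### C. Noisy Case

Here the array has size $M\times N$, the lags $k$ range over $|k_1|<N$, $|k_2|<M$, and all $r_i>0$. For a set $\Omega$ of $M'$ sensor positions, let $\mathcal S_\Omega(X)=(X_{n-n'})_{n,n'\in\Omega}$. The set $\Omega$ is a *complete sparse ruler* if every entry of $X$ occurs in $\mathcal S_\Omega(X)$.

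Let $\hat R_y$ be the sample covariance of $L$ i.i.d. zero-mean Gaussian snapshots with covariance $R_y=\mathcal S_\Omega(Z)+\sigma^2I$, and let $\hat\sigma^2$ be its smallest eigenvalue. The estimator of [1, (42)] is

$$\hat Z\in\arg\min_X\ \tau\|X\|_{\mathcal A}+\tfrac12\|\hat R_y-\mathcal S_\Omega(X)-\hat\sigma^2I\|_F^2.\tag{10}$$

**Theorem 2:** In this model, let $\Omega$ be a complete sparse ruler, and let $\sigma^2$ be the smallest eigenvalue of $R_y$, as it is when $K<M'$. If

$$\tau\ge C\big(\mathrm{Tr}\,\mathcal S_\Omega(Z)+\sigma^2\big)M'\sqrt{\frac{\log L}{L}},$$

then $\|\hat Z-Z\|_F\le3\tau$ with probability at least $1-2/L$.

*Proof:* See Appendix C. □

This implies the bound $\tau(8K+1/M')$ of [1, Theorem 2], whose proof also uses the Gaussian and smallest-eigenvalue assumptions.

## IV. Discussions

### A. Comparison of the Proofs

Table I lists the steps that distinguish the three approaches.

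**TABLE I. Ingredients of the Exact-Recovery Proofs**

| | Random kernels [1], [3]–[5] | Golfing [6] | This paper |
|---|---|---|---|
| Signs | Independent, centered | Arbitrary | Arbitrary |
| Random estimates | Tail bounds for the polynomial and its derivatives | Three families of tail bounds per block | Two expectations, from one second moment |
| Discarding of blocks | Not applicable | Yes | No |
| Exact interpolation | Concentration of the interpolation matrix | Concentration of the empirical Gram matrix | Linearity of the recursion |
| Random error near and far from the sources | Treated separately | Treated separately | Treated together by (8) |

The framework of [6] covers far more general dictionaries. Our argument uses two features of the present theorem: the measurements are trigonometric polynomials, and (4) holds in both coordinates.

### B. The Decoupled Semidefinite Relaxation

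With $J=2N-1$, the noise-free SDP of [1, (34)–(35)] is

$$\min\ \frac{\mathrm{Tr}\,T_1+\mathrm{Tr}\,T_2}{2J}\quad\text{s.t.}\quad\begin{bmatrix}T_1&X\\X^H&T_2\end{bmatrix}\succeq0,\quad\Gamma\,\mathrm{vec}(X)=\Gamma\,\mathrm{vec}(Z),\tag{11}$$

where $T_1,T_2$ are Hermitian Toeplitz. At a well-separated signal, the optimal cost agrees with the atomic norm [10]. It can be smaller at other feasible points, which need not have the same harmonic structure; see also [11].

**Proposition 1:** Let $N\ge7$ and $\theta=(N-1)/J$. Take $K=2$, $f^1=(0,0)$, $f^2=(\theta,\theta)$, and any $r_1,r_2$ of modulus one. Let each row of $\Gamma$ independently select a uniformly random entry and scale it by $J/\sqrt{N'}$. Then (3), with $\zeta=1$, and (4) hold. Yet with probability at least $1-N'^2/J$, no solution of (11) has $X=Z$.

*Proof:* Conditions (3) and (4) are immediate. The length-$J$ Fourier vectors at $0$ and $\theta$ are orthogonal, so $\|Z\|_*=2J$. The semidefinite constraint implies $\mathrm{Tr}\,T_1+\mathrm{Tr}\,T_2\ge2\|X\|_*$. Hence $X=Z$ costs at least $2$.

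Since $\gcd(N-1,J)=1$, we have $|Z_k|<2$ except on at most one residue class of $k_1+k_2$ modulo $J$. By a union bound, with probability at least $1-N'/J-N'(N'-1)/J$, the samples avoid that class and lie in distinct rows and columns. Let $X$ keep the sampled entries and be zero elsewhere. Then $\|X\|<2$, and $T_1=T_2=\|X\|I$ gives a feasible point of cost $\|X\|$. □

For fixed $C$ and $\delta$, take the least $N'$ allowed by (5). The failure probability then tends to one as $N\to\infty$. Thus no constant makes [1, Theorem 1] true for (11).

## V. Conclusion

Under separation in both coordinates, exact recovery by ANM from isotropic, incoherent measurements follows from one interpolation lemma and one second-moment bound. The proof covers arbitrary signs and needs $O(\zeta K\log N)$ measurements at fixed confidence. The guarantee does not extend to the decoupled SDP.

## Appendix A: Estimates on the Fejér Kernel

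With the probability weights $w_k=(N-|k|)/N^2$ and $\varphi(s)=2(1-\cos s)/s^2$, the Fejér kernel is

$$F(s)=\sum_{|k|<N}w_k\cos\frac{ks}N=\frac{\sin^2(s/2)}{N^2\sin^2(s/2N)}=\sum_{n\in\mathbb Z}\varphi(s+2\pi Nn).\tag{12}$$

The last form follows from $\sin^{-2}x=\sum_n(x+\pi n)^{-2}$. Put

$$\nu=-F''(0)=\frac{1-N^{-2}}6\ge0.16,\qquad\kappa_i(t)=F(t_1-t^i_1)F(t_2-t^i_2).$$

Then $\kappa_i\in\mathcal V$, $0\le\kappa_i\le1$, and $\|\kappa_i\|_1=N^{-2}$. Let $\mathcal N_i$ be the box $\|t-t^i\|_\infty\le\pi$.

The first form in (12) gives $|F'|\le\sqrt\nu$ and $|F^{(h)}|\le\nu$ for $h\ge2$. Using also $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, we get

$$|\partial^\alpha\kappa_i|\le\nu\quad(|\alpha|\ge2),\qquad\kappa_i\le F(d)\le1-\frac{2\nu d^2}{\pi^2}\le1-\frac{d^2}{31}\quad\text{on }\mathcal N_i.\tag{13}$$

Next, $|\varphi^{(h)}(s)|\le4/s^2$ for $|s|\ge3\pi$ and $0\le h\le3$. This is clear for $h=0$. For $h=1,2,3$, the Leibniz rule bounds $s^2|\varphi^{(h)}(s)|$ by $2+12/|s|+36/s^2+96/|s|^3<4$.

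Fix a coordinate $a$, and suppose that all $t_a^l$ with $l\ne i$ are at distance at least $\rho\in[3\pi,6\pi]$ from $s$. Their lifts to $\mathbb R$ are $6\pi$-separated, so the $n$th lift on either side of $s$ is at distance at least $n\rho$. The last form in (12) gives

$$\sum_{l\ne i}|F^{(h)}(s-t_a^l)|\le2\sum_{n\ge1}\frac4{(n\rho)^2}=\frac{4\pi^2}{3\rho^2}\qquad(0\le h\le3).\tag{14}$$

On $\mathcal N_i$, this applies in both coordinates with $\rho=5\pi$. Multiplying the two bounds,

$$\sum_{l\ne i}|\partial^\alpha\kappa_l|\le\Big(\frac4{75}\Big)^2<\frac1{350}\quad\text{on }\mathcal N_i\qquad(|\alpha|\le3).\tag{15}$$

For arbitrary $t$, choose $i$ with $t_1^i$ nearest to $t_1$. Then (14) applies in the first coordinate with $\rho=3\pi$, so $\sum_l\kappa_l(t)\le\kappa_i(t)+4/27$. The middle form in (12) gives $F(s)\le1/2$ for $\pi\le|s|\le\pi N$, so $\kappa_i\le1/2$ outside $\mathcal N_i$. Therefore

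$$\sum_l\kappa_l\le\frac{31}{27}\ \text{ everywhere},\qquad\sum_l\kappa_l\le\frac23\ \text{ outside }\bigcup_i\mathcal N_i.\tag{16}$$

## Appendix B: Proof of Theorem 1

By conditioning, we may take $Z$ fixed. Set $u_i=\bar r_i/|r_i|$. We first recall the optimality conditions, then build a dual polynomial in $\mathcal V$, and finally move it into $\mathcal W$.

### A. Optimality Conditions

As is standard [2], [3], it suffices to show that $D\mathcal W=\mathbb C^{3K}$ and that some $Q\in\mathcal W$ satisfies

$$Q(t^i)=u_i\ \text{ for all }i,\qquad|Q(t)|<1\ \text{ elsewhere}.\tag{17}$$

To see this, let $X$ be feasible with $\|X\|_{\mathcal A}\le\|Z\|_{\mathcal A}$. Take a minimal decomposition of $X$, with nonzero coefficients $c_l$ at points $\tilde t^l$. Feasibility means that $\sum_lc_lg(\tilde t^l)=\sum_ir_ig(t^i)$ for all $g\in\mathcal W$. Taking $g=Q$ gives

$$\sum_i|r_i|=\sum_lc_lQ(\tilde t^l)\le\sum_l|c_l||Q(\tilde t^l)|\le\sum_l|c_l|\le\sum_i|r_i|.$$

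Hence every $\tilde t^l$ is a node. Since $D\mathcal W=\mathbb C^{3K}$, we may next take $g$ equal to $1$ at one node and $0$ at the others. The coefficients therefore agree, and $X=Z$.

### B. Dual Polynomial Without Compression

**Lemma 1:** There is a subspace $\mathcal T\subset\mathcal V$, mapped bijectively onto $\mathbb C^{3K}$ by $D$, with the following properties. The interpolation operator $P:\mathcal V\to\mathcal T$, defined by $DPp=Dp$, satisfies

$$\|Pp\|_\infty\le17\|p\|_\infty,\qquad\|Pp\|_2\le\frac{17\sqrt K}N\|p\|_\infty.\tag{18}$$

Moreover, some $q\in\mathcal T$ satisfies

$$q(t^i)=u_i\ \text{ for all }i,\qquad|q(t)|\le1-\frac{d(t)^2}{140}\ \text{ for all }t.\tag{19}$$

*Proof:* For $v\in\mathbb C^{3K}$, define

$$\Phi v=\sum_i\Big(v_{i0}\kappa_i-\frac{v_{i1}}\nu\partial_1\kappa_i-\frac{v_{i2}}\nu\partial_2\kappa_i\Big).$$

Thus $\Phi v=s_0-(\partial_1s_1+\partial_2s_2)/\nu$, where $s_a=\sum_iv_{ia}\kappa_i$. By (16),

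$$\|s_a\|_\infty\le\tfrac{31}{27}\|v\|_\infty,\qquad\|s_a\|_2^2\le\|s_a\|_\infty\|s_a\|_1\le\tfrac{31}{27}KN^{-2}\|v\|_\infty^2.$$

Since $1+2/\nu\le13.5$, (6) gives

$$\|\Phi v\|_\infty\le16\|v\|_\infty,\qquad\|\Phi v\|_2\le\frac{16\sqrt K}N\|v\|_\infty.\tag{20}$$

At $t^i$, the $i$th summand of $\Phi v$ has value $v_{i0}$ and gradient $(v_{i1},v_{i2})$. By (15), the matrix $G=D\Phi$ therefore satisfies $\|G-I\|_{\infty\to\infty}\le13.5/350<1/25$. So $G$ is invertible, with $\|G^{-1}\|_{\infty\to\infty}\le25/24$. Let $\mathcal T$ be the range of $\Phi$. Then $P=\Phi G^{-1}D$, and (18) follows from (20).

Now let $u=(u_i,0,0)_{i=1}^K$ and

$$q=\Phi G^{-1}u=\sum_iu_i\kappa_i+\Phi v,\qquad v=G^{-1}(u-Gu).$$

Then $Dq=u$, and (15) gives $\|v\|_\infty\le\frac{25}{24}\cdot\frac1{350}=\frac1{336}$. Outside the boxes, (16) and (20) give $|q|\le\frac23+\frac{16}{336}<1-\frac{\pi^2}{140}$.

The function $q-u_i\kappa_i$ and its gradient vanish at $t^i$. On $\mathcal N_i$, its second partial derivatives are bounded, by (13) and (15), by

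$$\frac1{350}+3\|v\|_\infty+\frac{\|v\|_\infty}{25}<\frac1{80}.$$

The three terms come from $\sum_{l\ne i}u_l\kappa_l$, the $i$th summand of $\Phi v$, and its other summands. Taylor's formula gives $|q-u_i\kappa_i|\le d^2/40$ on $\mathcal N_i$. With (13), we get $|q|\le1-d^2/31+d^2/40\le1-d^2/140$ there. □

### C. Dual Polynomial With Compression

We use the following standard maximal inequality (see, e.g., [12]). If $Y_n$ are independent random vectors in $\mathbb R^h$ with finite second moments, then

$$\mathbb E\Big\|\sum_n(Y_n-\mathbb EY_n)\Big\|_\infty\le\Big(8\log(2h)\sum_n\mathbb E\|Y_n\|_\infty^2\Big)^{1/2}.\tag{21}$$

It follows from symmetrization and the usual bound on the expected maximum of $2h$ Rademacher sums.

**Lemma 2:** For a block of $m$ rows, let $Sp=\frac1m\sum_n\langle p,g_n\rangle g_n$. For each fixed $p\in\mathcal V$,

$$\mathbb E\|P(p-Sp)\|_2\le34\sqrt{\frac{\zeta K}m}\,\|p\|_2,\qquad\mathbb E\|p-Sp\|_\infty\le C_0N\sqrt{\frac{\zeta\log N}m}\,\|p\|_2.\tag{22}$$

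*Proof:* By (7), the i.i.d. polynomials $Y_n=\langle p,g_n\rangle g_n$ have mean $p$, and

$$\mathbb E\|Y_n\|_\infty^2\le4N^2\zeta\|p\|_2^2.\tag{23}$$

Variances add, so $\mathbb E\|P(p-Sp)\|_2^2\le\mathbb E\|PY_1\|_2^2/m$. The first bound now follows from (18) and (23).

For the second, we pass to a grid, as in [3]. The uniform $13N\times13N$ grid has a point within $1/4$ of any $t$ in each coordinate. By (6), the supremum norm of an element of $\mathcal V$ is thus at most twice its largest modulus on the grid. Apply (21) and (23) to the real and imaginary parts of the grid values. □

*1) The Recursion:* Let $m=\lceil C_1\zeta K\rceil$, where $C_1\ge68^2$ is fixed below, and let $\lambda=\lceil\log_2(72N^2)\rceil$. Then $\lambda\ge\log N$. Also $2^\lambda\ge648K^2$, because $K\le N/3$.

Split $2\lambda m$ rows into one block of size $\lambda m$ followed by $\lambda$ blocks of size $m$. Let $S_0,\dots,S_\lambda$ be their operators from Lemma 2. For $p\in\mathcal T$, set

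$$p_0=p,\qquad e_l=p_l-S_lp_l,\qquad p_{l+1}=Pe_l\qquad(0\le l\le\lambda).$$

Summing the identities $p_l=S_lp_l+(I-P)e_l+p_{l+1}$ gives

$$p=Up+Bp+Rp,\qquad Up=\sum_lS_lp_l,\quad Bp=(I-P)\sum_le_l,\quad Rp=p_{\lambda+1}.\tag{24}$$

The maps $U,B,R$ are linear on $\mathcal T$, with $U\mathcal T\subset\mathcal W$, $DB=0$ and $R\mathcal T\subset\mathcal T$.

*2) Expectations:* Fix $p\in\mathcal T$. Since $p_l$ is independent of $S_l$, Lemma 2 applies conditionally at each step. Its first bound gives

$$\mathbb E\|p_l\|_2\le2^{-l}\lambda^{-1/2}\|p\|_2\qquad(l\ge1).$$

Its second bound then gives

$$\mathbb E\|e_l\|_\infty\le2^{-l}\frac{C_0N}{\sqrt{C_1K}}\|p\|_2\qquad(l\ge0).$$

Here the factor $\sqrt{\log N}$ is absorbed by the size of the first block when $l=0$, and by $\lambda^{-1/2}$ when $l\ge1$. Using (18), we conclude that

$$\mathbb E\|Bp\|_\infty\le\eta\|p\|_2,\qquad\mathbb E\|Rp\|_2\le2^{-\lambda}\|p\|_2,\qquad\eta=\frac{36C_0N}{\sqrt{C_1K}}.$$

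The norm of a linear map on $\mathcal T$ is at most the sum of the norms of the images of an orthonormal basis. Hence $\mathbb E\|B\|_{2\to\infty}\le3K\eta$ and $\mathbb E\|R\|_{2\to2}\le3K2^{-\lambda}$. By Markov's inequality, with probability at least $1/2$, all of the following hold for the polynomial $q$ of Lemma 1:

$$\|Bq\|_\infty\le6\eta\|q\|_2,\qquad\|B\|_{2\to\infty}\le18K\eta,\qquad\|R\|_{2\to2}\le18K2^{-\lambda}\le\frac1{36K}.\tag{25}$$

*3) Exact Interpolation:* On the event (25), $I-R$ is invertible on $\mathcal T$. By (24), $DU=D(I-R)$, so $D\mathcal W=\mathbb C^{3K}$. Define

$$p=(I-R)^{-1}q,\qquad Q=Up=q-Bp\in\mathcal W.$$

We have $\|p-q\|_2\le2\|R\|_{2\to2}\|q\|_2\le\|q\|_2/(18K)$. Also $\|q\|_2=\|Pq\|_2\le17\sqrt K/N$. Thus (25) gives

$$\|Bp\|_\infty\le\|Bq\|_\infty+\|B\|_{2\to\infty}\|p-q\|_2\le7\eta\|q\|_2\le\frac{4284\,C_0}{\sqrt{C_1}}\le\frac1{300},$$

once $C_1$ is a large enough absolute constant. Since $DBp=0$, we have $Q(t^i)=u_i$. By (8) and (19),

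$$|Q(t)|\le1-\frac{d(t)^2}{140}+\frac{d(t)^2}{150},$$

which proves (17).

*4) Confidence Level:* Under (9), the rows contain $\lceil\log_2(1/\delta)\rceil$ disjoint groups of size $2\lambda m$. The groups are independent, each satisfies (25) with probability at least $1/2$, and one success is enough. The failure probability is therefore at most $\delta$. □

## Appendix C: Proof of Theorem 2

We may assume $L\ge3$. Put $b=\mathrm{Tr}\,\mathcal S_\Omega(Z)+\sigma^2\ge\|R_y\|$ and $\Delta=\hat R_y-\mathcal S_\Omega(Z)-\hat\sigma^2I$. Apply the standard Gaussian covariance bound [13, Sections 4.6–4.7] to the stacked real and imaginary parts of the snapshots. With probability at least $1-2/L$, it gives

$$\|\hat R_y-R_y\|\lesssim b(\sqrt x+x),\qquad x=\frac{M'+\log L}{L}.$$

If $L\ge M'$, then $x\le2$, and Weyl's inequality gives $|\hat\sigma^2-\sigma^2|\le\|\hat R_y-R_y\|$. Hence

$$\|\Delta\|_F\le2\sqrt{M'}\,\|\hat R_y-R_y\|\lesssim bM'\sqrt{(\log L)/L}.$$

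If $L<M'$, then $\hat R_y$ has rank at most $L$, $\hat\sigma^2=0$, and $\|\hat R_y\|\lesssim bM'/L$. Hence

$$\|\Delta\|_F\le\sqrt L\,\|\hat R_y\|+b\lesssim bM'/\sqrt L.$$

In both cases $\|\Delta\|_F\le\tau/2$ when $C$ is large enough.

Let $h=\|\mathcal S_\Omega(\hat Z-Z)\|_F$. The ruler property gives $\|\hat Z-Z\|_F\le h$. Every atom has central entry $1$ and all $r_i>0$, so

$$\|Z\|_{\mathcal A}-\|\hat Z\|_{\mathcal A}\le Z_0-|\hat Z_0|\le h.$$

Comparing the objective of (10) at $\hat Z$ and at $Z$ now yields $\frac12h^2\le\|\Delta\|_Fh+\tau h\le\frac32\tau h$. Therefore $\|\hat Z-Z\|_F\le h\le3\tau$. □
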